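# Optimal Speedup in Diffusion Models below the Monte Carlo Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multilevel Euler-Maruyama (ML-EM) method solves an SDE to error $\epsilon$ for the price of one $\epsilon$-accurate evaluation of the drift, provided this price is $\epsilon^{-\gamma}$ with $\gamma>2$. We ask how large $\gamma$ has to be when the drift comes from a diffusion model. The answer is $2/3$. For bounded data and a fixed final noise level, we show that the optimal network compute, uniformly in the dimension, is $\epsilon^{-\max\{\gamma,(2+\gamma)/4\}}$ up to logarithms. This improves on ML-EM for every $\gamma<2$. We work under a weakening of the ML-EM scaling law, which lets networks be less accurate on atypical inputs. The weakening is needed only for the lower bound when $\gamma<2/3$. We also show that, with an exact drift, the best dimension-free pathwise error after $n$ evaluations is $\Theta(n^{-2})$.

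## 1 Introduction

A Denoising Diffusion Probabilistic Model (DDPM) [2] turns a Brownian path into an image by solving an SDE. Almost all of the compute goes into the networks that approximate the drift. Jacot [1] modeled this by a scaling law: a network with error $\delta$ costs $\delta^{-\gamma}$ per call. The ML-EM method of [1], a randomized form of Multilevel Monte Carlo [3], mixes networks of different sizes. In the Harder than Monte Carlo (HTMC) regime $\gamma>2$, it reaches pathwise error $\epsilon$ with compute $O(\epsilon^{-\gamma})$. For $\gamma<2$ its bound stays at $\epsilon^{-2}$.

The drift of a diffusion model is a posterior mean, so it has structure that ML-EM does not use. On the other hand, the networks need not inherit any of this structure, since their errors are arbitrary. Is the HTMC assumption necessary for a whole trajectory to cost as little as one evaluation?

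Earlier work on fast solvers charges the same price for every call. For additive noise, stochastic Runge-Kutta and splitting methods reach strong order $3/2$ with a bounded number of calls per step [4, 5]. Pfarr, Timofte and Werner [6] proved end-to-end guarantees at this order for diffusion models. We know of no earlier method of higher order whose number of calls is independent of the dimension. The classical lower bounds, starting with [7], restrict the information on the Brownian path, which is free in our setting.

If only the law of the image matters, polylogarithmically many calls in $1/\epsilon$ suffice [8, 9], and the dependence on the dimension is known [10, 11]. We keep the criterion of [1], which compares the output to the exact solution driven by the same noise.

### 1.1 Compute Scaling Analysis

We first explain the exponents informally, ignoring logarithms. For $\gamma<2$, the ML-EM estimator gives a nearly unbiased value of the drift with standard deviation $\delta$ at cost $\delta^{-\gamma}$.

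**Equal weights:** A classical solver adds $n$ values of the drift with coefficients $1/n$. It tolerates $\delta=\epsilon\sqrt n$, and so costs $\epsilon^{-\gamma}n^{1-\gamma/2}$. A higher order reduces $n$ but leaves the threshold at $\gamma=2$.

**Small weights:** Write the integral of the drift as a coarse value plus corrections at dyadic time scales $\tau$. There are $1/\tau$ corrections at scale $\tau$, each equal to $\tau$ times a second difference over a distance $\sqrt\tau$. The true drift is analytic, so this difference can be recovered from values spread over a distance of order one, with coefficients of order $\tau$. The noise then contributes $\tau^{-1/2}\tau^2\delta$. Scale $\tau$ therefore tolerates $\delta=\epsilon\tau^{-3/2}$ and costs
$$\epsilon^{-\gamma}\tau^{\frac{3\gamma}{2}-1}.$$

The coarsest scale dominates when $\gamma\ge2/3$. Otherwise the finest one does, and a scheme of order two lets us stop at $\tau=\sqrt\epsilon$.

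| Method | Exponent of $1/\epsilon$ | At $\gamma=1$ |
|---|---|---|
| Euler-Maruyama | $\gamma+1$ | $2$ |
| Order $3/2$ with one network | $\gamma+2/3$ | $5/3$ |
| ML-EM | $\max\{\gamma,2\}$ | $2$ |
| This paper | $\max\{\gamma,(2+\gamma)/4\}$ | $1$ |

## 2 Setup

Let the data distribution $\mu$ be supported in the unit ball of $\mathbb R^d$, with covariance $\Sigma$. Define the posterior and the denoiser by
$$\mu_{t,y}(dx)\propto e^{\langle x,y\rangle-t|x|^2/2}\mu(dx),\qquad f_t(y)=\int x\,\mu_{t,y}(dx).$$
For a fixed $T>0$, we want to approximate $Y_T$, where
$$dY_t=f_t(Y_t)\,dt+dW_t,\qquad Y_0=0.\tag{1}$$

**Example 1 (DDPM).** Equation (1) is the reverse DDPM process with the signal-to-noise ratio as its time variable (Appendix A). For data in a ball of radius $R$, rescaling gives (1) with $T$ equal to $R^2$ times the final signal-to-noise ratio.

We measure how atypical an input is by $\chi_t(y)=\|d\mu_{t,y}/d\mu\|_{L^2(\mu)}\ge1$.

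**Assumption 1 (Scaling Law).** *For some $\gamma\ge0$, there are measurable estimators $f^0,f^1,\dots$ such that a call to $f^k$ costs $2^{\gamma k}$ and*
$$|f^k_t(y)-f_t(y)|\le2^{-k}\chi_t(y)\qquad\text{for all }t\in[0,T],\ y\in\mathbb R^d.$$

Up to the unit of cost, the scaling law of [1] is the stronger *uniform* version with $\chi$ replaced by $1$. Since $\mathbb E\chi_t(Y_t)^2\le e^{4T}$ by (5) below, Assumption 1 lies between the uniform and the mean-square scaling laws. The factor $\chi$ is the one in the standard error bound for the Monte Carlo denoiser built from training samples [12]. Unlike [1], we do not require the $f^k$ to be Lipschitz.

**Solvers:** A solver is given $T$, $\Sigma$ and the whole path $W$. It may randomize and choose its calls $f^k_t(y)$ adaptively. It stops almost surely with an output $\hat Y$, whose *error* is $(\mathbb E|\hat Y-Y_T|^2)^{1/2}$. As in [1], its *compute* is the expected total cost of its calls, and other operations are not charged.

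The constants $c,C$, and those hidden in $\lesssim$, depend only on $T$ and $\gamma$. We write $\|\cdot\|$ for the Hilbert-Schmidt norm of a matrix or tensor.

## 3 Multilevel Method with Amplified Differences

Let $n=2^J$, $h=T/n$ and $t_i=ih$. Writing $w_s=W_s-W_{t_i}$ on the $i$-th step, set
$$Z_i=\int_{t_i}^{t_{i+1}}w_s\,ds,\qquad A_i=\frac12\int_{t_i}^{t_{i+1}}\big(w_sw_s^\top-(s-t_i)\mathrm{Id}\big)\,ds.$$
The order-two Itô-Taylor increment [13] of $Y-W$ is $hf+\nabla f\,Z_i+\nabla^2f:A_i$, where the colon contracts the last two indices. The last term would need $d$ directional derivatives per step. We instead update a principal component of variance $\lambda$ only once every $1/\lambda$ steps. Since $\operatorname{tr}\Sigma\le1$, this takes a bounded number of derivatives per step on average. The idea is a multiscale relative of the deflation in Hutch++ [14].

Let $Q_\ell$ be the spectral projector of $\Sigma$ on $[0,2^{-\ell}]$, so that $Q_0=\mathrm{Id}$. Let $\mathcal B_\ell$ be a uniformly random orthonormal basis of the range of $Q_\ell-Q_{\ell+1}$, and let $d_\ell$ be its cardinality. With $r_\ell=\|Q_\ell\Sigma Q_\ell\|$, summing over the eigenvalues of $\Sigma$ gives
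$$\sum_\ell2^{-\ell}d_\ell\le2,\qquad\sum_\ell2^\ell r_\ell^2\le2.\tag{2}$$

A *block* of level $\ell$ is a set $I=\{b2^\ell,\dots,(b+1)2^\ell-1\}\subset\{0,\dots,n-1\}$. It starts at time $t_I=h\min I$ and lasts $\tau_I=2^\ell h$. For $e\in\mathcal B_\ell$, put $a_{I,e}=(Q_\ell+Q_{\ell+1})\sum_{i\in I}A_ie$.

Given a candidate $v=(v_0,\dots,v_n)$ for the values $V_i=Y_{t_i}-W_{t_i}$, set $y_i=W_{t_i}+v_i$ and
$$\Psi_j(v)=\sum_{i<j}\big[hf_{t_i}(y_i)+\nabla f_{t_i}(y_i)Z_i\big]+\sum_{\ell=0}^J\ \sum_{\substack{I\subset[0,j)\\ \text{of level }\ell}}\ \sum_{e\in\mathcal B_\ell}\nabla^2f_{t_I}(y_{\min I})[e,a_{I,e}].\tag{3}$$

The method solves $v=\Psi(v)$ approximately. Its parts are specified in Appendix B.2.

- The sums in (3) are rewritten as sums of differences over blocks.
- Each difference is *amplified*: it is computed from a polynomial interpolant on a wide interval.
- Each value of $f$ needed at time scale $\tau$ is replaced by an independent copy of the ML-EM estimator
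$$\hat f=\sum_{k=0}^{2J}\frac{B^k}{p_k}\big[f^k-f^{k-1}\big],\qquad p_k=\min\{1,n^4\tau^34^{-k}\},\tag{4}$$
where $f^{-1}=0$ and the $B^k\sim\mathrm{Bernoulli}(p_k)$ are independent.
- The fixed point is found by Picard iteration, which was used for diffusion sampling in [15, 8].

**Theorem 1.** *Under Assumption 1, for every $\epsilon\in(0,1/2)$, there is a choice of $n$ for which the method has error at most $\epsilon$ and compute at most*
$$C\,\epsilon^{-\max\{\gamma,\frac{2+\gamma}{4}\}}\big(1+\log(1/\epsilon)\big)^C.$$
*Its calls are made in $O(\log(1/\epsilon))$ parallel rounds.*

**Below the HTMC regime:** For $2/3\le\gamma<2$, the trajectory costs as much as one $\epsilon$-accurate call, up to logarithms. For $\gamma\ge2$ the exponent is that of ML-EM, and the gain is in the number of sequential rounds.

**Estimating $\Sigma$:** The proof uses the nested projectors $Q_0,\dots,Q_{J+1}$ only through (2). Suppose they come from a matrix $\hat\Sigma\succeq0$ of trace at most one, independent of $W$. The first bound in (2) persists, and the second becomes $4+8n\|\hat\Sigma-\Sigma\|^2$. The empirical covariance of $n$ training images, computed once, is therefore enough.

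**Constants:** Our proofs lose factors exponential in $T$, as does the Grönwall argument of [1]. The power of the logarithm is also large. The theorem identifies an exponent, and we do not claim a speedup at practical image sizes.

### 3.1 Exact Drift

Since $\Psi_j(v)$ depends only on $v_0,\dots,v_{j-1}$, the equation $v=\Psi(v)$ is an explicit recursion. If $f$ can be evaluated exactly, it can be run directly and no logarithm is lost.

**Theorem 2.** *With derivatives replaced by finite differences, the recursion $v_j=\Psi_j(v)$ uses at most $8n$ evaluations of $f$, and $\hat Y=W_T+v_n$ has error at most $Cn^{-2}$.*

## 4 Lower Bounds

Neither exponent can be improved.

**Theorem 3.** *(a) For all sufficiently small $\epsilon$, a solver with error at most $\epsilon$ on every instance of Assumption 1, in every dimension, has compute at least $c\,\epsilon^{-\max\{\gamma,(2+\gamma)/4\}}$ on some instance.*

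*(b) For every $n\ge1$ and $d\ge Cn$, a solver making at most $n$ exact evaluations of $f$ has error at least $cn^{-2}$ for some $\mu$ on $\mathbb R^d$.*

*(c) If only instances of the uniform scaling law are allowed, then (a) holds with the exponent $\max\{\gamma,1/2\}$.*

**The hard distribution:** We take $\mu$ uniform on a random orthonormal basis in dimension $d\asymp n$. The drift then has typical size $d^{-1/2}$, so all coarser networks may return zero. Each finer call reveals only two directions of the hidden rotation. After $n$ of them, a quadratic functional of the noise of size $n^{-2}$ remains undetermined.

## 5 Conclusion

Under Assumption 1, the DDPM equation can be solved pathwise for the price of one evaluation, up to logarithms, if and only if $\gamma\ge2/3$. Below this threshold the optimal exponent is $(2+\gamma)/4$.

Under the uniform scaling law, our results determine the exponent for $\gamma\ge2/3$ and for $\gamma=0$, and they place the threshold in $[1/2,2/3]$. We leave its exact value open. We also do not know whether Theorem 1 holds for networks that are accurate only in mean square.

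## References

[1] A. Jacot. Polynomial speedup in diffusion models with the Multilevel Euler-Maruyama method. arXiv:2603.24594, 2026.

[2] J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.

[3] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research* 56, 2008.

[4] A. Rößler. Runge-Kutta methods for the strong approximation of solutions of stochastic differential equations. *SIAM J. Numer. Anal.* 48, 2010.

[5] J. Foster, G. dos Reis, C. Strange. High order splitting methods for SDEs satisfying a commutativity condition. arXiv:2210.17543, 2022.

[6] E. Pfarr, R. Timofte, F. Werner. Stochastic sampling for generative diffusion models: from Euler-Maruyama to higher-order schemes. arXiv:2601.18425, 2026.

[7] J. M. C. Clark, R. J. Cameron. The maximum rate of convergence of discrete approximations for stochastic differential equations. In *Stochastic Differential Systems*, Springer, 1980.

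[8] K. Gatmiry, S. Chen, A. Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708, 2026.

[9] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.

[10] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

[11] F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.

[12] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. *Statistical Science* 32, 2017.

[13] P. E. Kloeden, E. Platen. *Numerical Solution of Stochastic Differential Equations.* Springer, 1992.

[14] R. A. Meyer, C. Musco, C. Musco, D. P. Woodruff. Hutch++: optimal stochastic trace estimation. SOSA, 2021.

[15] A. Shih, S. Belkhale, S. Ermon, D. Sadigh, N. Anari. Parallel sampling of diffusion models. NeurIPS, 2023.

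[16] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.

[17] A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.

[18] S. Rangan, P. Schniter, A. K. Fletcher. Vector approximate message passing. *IEEE Trans. Inf. Theory* 65, 2019.

[19] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 2001.

## A DDPM in Signal-to-Noise Time

Equation (1) is Eldan's stochastic localization [16], and its equivalence with DDPM is known [17]. We recall the computation.

At forward time $s$, the DDPM state $x_s$ has the law of $e^{-s/2}x_0+\sqrt{1-e^{-s}}\,\mathcal N(0,\mathrm{Id})$. Put $t=1/(e^s-1)$ and $a=\sqrt{t(1+t)}$. By Tweedie's formula the score is $af_t(ax)-(1+t)x$. The reverse drift, which is the score plus $x/2$, is therefore $af_t(ax)-(t+\frac12)x$. Since $-ds=dt/a^2$ and $da/dt=(t+\frac12)/a$, the process $Y_t=ax_s$ solves (1). The two driving Brownian motions determine each other.

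## B Proofs

### B.1 The order-two scheme

The tensor $\nabla^qf_t(y)$ is the cumulant of order $q+1$ of $\mu_{t,y}$. It is a fixed combination of products of moment tensors, each of norm at most one. Hence $\|\nabla^qf\|\lesssim1$ for $q\le3$. Also $|f|\le1$ and $\|\nabla f\|\le\operatorname{tr}\nabla f\le1$.

Write $m_t$, $\Sigma_t$, $K_t$ for $f_t$, $\nabla f_t$, $\nabla^2f_t$ at $Y_t$, and let $\rho_t=d\mu_{t,Y_t}/d\mu$. Itô's formula gives the standard identities
$$d\rho_t(x)=\rho_t(x)\langle x-m_t,dW_t\rangle,\qquad dm_t=\Sigma_t\,dW_t,\qquad d\Sigma_t=K_t[dW_t]-\Sigma_t^2\,dt.\tag{5}$$

**Lemma 1.** *For every $j\le n$, we have $\mathbb E|V_j-\Psi_j(V)|^2\lesssim h^4$.*

*Proof.* For a 3-tensor $H$, let $H^{(\ell)}$ be $H$ with $Q_\ell$ applied to its last two indices. We first show that, for $s\le t$,
$$\mathbb E\|K_t^{(\ell)}\|^2\lesssim r_\ell^2,\qquad\mathbb E\|(K_t-K_s)^{(\ell)}\|^2\lesssim(t-s)r_\ell^2.\tag{6}$$

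For $\mathbf x=(x_0,\dots,x_3)$, put $\rho_t(\mathbf x)=\prod_a\rho_t(x_a)$ and
$$\Theta(\mathbf x)=(x_0-x_1)\otimes Q_\ell(x_0-x_2)\otimes Q_\ell(x_0-x_3).$$
Then $K_t^{(\ell)}=\int\Theta\rho_t\,d\mu^{\otimes4}$. By (5), $\log\rho_t(\mathbf x)$ is an Itô process with bounded coefficients. So $\mathbb E\rho_t(\mathbf x)^2\lesssim1$ and $\mathbb E(\rho_t(\mathbf x)-\rho_s(\mathbf x))^2\lesssim t-s$, uniformly in $\mathbf x$. Expand the squared norms in (6) as double integrals against $\mu^{\otimes4}$. Both bounds then follow from Cauchy-Schwarz and
$$\iint|\langle\Theta(\mathbf x),\Theta(\mathbf x')\rangle|\le4\iint\langle Q_\ell(x_0-x_2),Q_\ell(x_0'-x_2')\rangle^2=16r_\ell^2.$$

Next we expand one step. If $H$ is symmetric in its last two indices and known at time $t_i$, then
$$H:A_i=\int_{t_i}^{t_{i+1}}(t_{i+1}-s)H[w_s,dW_s],\qquad\mathbb E|H:A_i|^2=\frac{h^4}{12}\mathbb E\|H\|^2.\tag{7}$$
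By (5), $V_{i+1}-V_i=hm_{t_i}+\int_{t_i}^{t_{i+1}}(t_{i+1}-s)\Sigma_s\,dW_s$. By (5) and (6) with $\ell=0$, we have $\mathbb E\|\Sigma_s-\Sigma_{t_i}-K_{t_i}[w_s]\|^2\lesssim h^2$. Hence
$$V_{i+1}-V_i=hm_{t_i}+\Sigma_{t_i}Z_i+K_{t_i}:A_i+\zeta_i,$$
where the $\zeta_i$ are martingale differences with $\mathbb E|\zeta_i|^2\lesssim h^5$.

On symmetric matrices, define $\Pi_\ell A=Q_\ell AQ_\ell-Q_{\ell+1}AQ_{\ell+1}$ for $\ell\le J$, and $\Pi_{J+1}A=Q_{J+1}AQ_{J+1}$. These are mutually orthogonal projections that sum to the identity. By symmetry of $\nabla^2f$, the sum over $e$ in (3) equals $\nabla^2f:\Pi_\ell\sum_{i\in I}A_i$. Therefore
$$V_j-\Psi_j(V)=\sum_{i<j}\zeta_i+\sum_{i<j}\sum_{\ell=0}^{J+1}H_{i\ell}:\Pi_\ell A_i.$$
Here $H_{i\ell}=K_{t_i}-K_{t_I}$ if $i$ lies in a level-$\ell$ block $I\subset[0,j)$, and $H_{i\ell}=K_{t_i}$ otherwise. For each $\ell$, the second case occurs for at most $2^\ell$ indices $i$.

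For fixed $j$, the terms indexed by $i$ are martingale differences. Using (7), the orthogonality of the $\Pi_\ell$, and then (6) and (2), the mean square of the double sum is at most
$$h^4\sum_\ell\sum_{i<j}\mathbb E\|H_{i\ell}^{(\ell)}\|^2\lesssim h^4\sum_\ell(n2^\ell h+2^\ell)r_\ell^2\lesssim h^4.\qquad\square$$

*Proof of Theorem 2.* Formula (3) has $n$ values, $n$ first derivatives and $\sum_\ell d_\ell n2^{-\ell}\le2n$ second derivatives. Forward differences need one extra evaluation per first derivative and three per second derivative, for a total of at most $8n$. The derivatives of $f$ have universal bounds, so the increments can be chosen to make each difference accurate to $n^{-3}$.

The resulting $v$ is adapted. Let $e_j=\max_{i\le j}\mathbb E|v_i-V_i|^2$. Bound the three types of terms in $\Psi_j(v)-\Psi_j(V)$ by Cauchy-Schwarz, the Itô isometry and (7), respectively. With Lemma 1, this gives
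$$e_j\lesssim h^4+\big(h+h^3+(J+1)h^4\big)\sum_{i<j}e_i.$$
Grönwall's lemma gives $e_n\lesssim h^4$. $\square$

### B.2 Proof of Theorem 1

We may assume that $n$ exceeds a large constant. The closed convex set $\mathcal V=\{v:v_0=0,\ |v_{i+1}-v_i|\le h\}$ contains $V$.

**Step 1: Analyticity on a good event.** Let $I^-,I^+$ be the first and second halves of a block $I$ of positive level. Let $\bar W_I$ be the time average of $W$ over a block. Consider the following at most $6n$ vectors:
$$\frac{Z_i}{h^{3/2}},\qquad\frac{\bar W_{I^+}-\bar W_{I^-}}{\sqrt{\tau_I}},\qquad\sqrt{d_\ell}\,e,\qquad\frac{a_{I,e}}{h^22^{\ell/2}}.$$

Fix $|x|\le1$ and a vector $u$ in this list.

- For the first two types, $\langle x,u\rangle$ is a centered Gaussian of variance at most one.
- For the third, it is a rescaled coordinate of a uniform unit vector, and is sub-Gaussian with an absolute constant.
- For the fourth, given $e$, it lies in the second Wiener chaos and has variance at most one by (7).

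Using hypercontractivity in the last case, we get $\mathbb Ee^{c_0|\langle x,u\rangle|}\le2$ for an absolute $c_0>0$. Define
$$N(x)=1+\max_u|\langle x,u\rangle|,\qquad S(x)=\sup_{t\le T}|\langle x,W_t\rangle|.$$
Then $\mathbb Ee^{c_0N(x)}\lesssim n$ and $\mathbb Ee^{8S(x)}\lesssim1$. By the Cauchy-Schwarz and Markov inequalities, the event
$$\Omega=\Big\{\int e^{S+c_0N/2}d\mu\int e^Sd\mu\le n^5\Big\}$$
fails with probability $\lesssim n^{-4}$.

Call $y$ *typical* if $|\langle x,y\rangle|\le S(x)+T$ for all $|x|\le1$. Typical points form a convex set, which contains $W_t+v$ whenever $|v|\le T$. At such a point, Jensen's inequality gives $d\mu_{t,y}/d\mu\lesssim e^{S}\int e^Sd\mu$.

Take $\Lambda=\lceil C_0\log n\rceil$ with $C_0$ large. Then $2^{-\Lambda}\le n^{-2}$, and on $\Omega$ every typical $y$ satisfies
$$\int e^{N/\Lambda}d\mu_{t,y}\le(Cn^5)^{2/(c_0\Lambda)}\le\frac32.\tag{8}$$

Say that $u$ has *size* $\sigma$ if $|\langle x,u\rangle|\le\sigma N(x)$ for all $|x|\le1$. Sizes are subadditive, and any $u$ has size $|u|$. On $\Omega$, for typical $y$, the function
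$$\varphi(z)=f_t(y+zu)=\frac{\int xe^{z\langle x,u\rangle}d\mu_{t,y}}{\int e^{z\langle x,u\rangle}d\mu_{t,y}}\tag{9}$$
is holomorphic and bounded by $3$ on $|z|\le1/(\sigma\Lambda)$. Indeed, by (8) the numerator has norm at most $3/2$ and the denominator is within $1/2$ of $1$. Cauchy's estimate and polarization give, for vectors of sizes $\sigma_1,\dots,\sigma_q$ with $q\le3$,
$$|\nabla^qf_t(y)[u_1,\dots,u_q]|\lesssim\Lambda^q\sigma_1\cdots\sigma_q.\tag{10}$$

All calls will be made at points $y'=y+zu$ with $y$ typical and $|z|\le1/(4\sigma\Lambda)$. There $|\langle x,y'\rangle|\le S+T+N/(4\Lambda)$, so Jensen's inequality gives
$$\chi_t(y')^2\lesssim\Gamma:=\int e^{4S+N/\Lambda}d\mu.\tag{11}$$
Since $\mathbb Ee^{2N/\Lambda}\le(Cn)^{2/(c_0\Lambda)}\lesssim1$, we have $\mathbb E\Gamma\lesssim1$.

**Step 2: Amplified differences.** Let $\varphi$ be holomorphic and bounded by $3$ on $|z|\le\rho$. Let $\mathcal J\subset[-\rho/4,\rho/4]$ be an interval of length at least $\rho/4$, with Chebyshev nodes $z_0,\dots,z_\Lambda$ and Lagrange polynomials $L_a$. For $z\in\mathcal J$ and $q\in\{1,2\}$,
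$$\sum_a|L_a^{(q)}(z)|\lesssim\frac{\Lambda^5}{\rho^q},\qquad\Big|\varphi^{(q)}(z)-\sum_aL_a^{(q)}(z)\varphi(z_a)\Big|\lesssim\frac{\Lambda^5}{\rho^q}2^{-\Lambda}.\tag{12}$$

For the first bound, the Lebesgue constant is $O(\Lambda)$. By Markov's polynomial inequality, each derivative of $\sum_a\pm L_a$ costs a factor at most $8\Lambda^2/\rho$. For the second, subtract the Taylor polynomial of degree $\Lambda$, on which the formula is exact. The remainder is at most $3\cdot2^{-\Lambda}$ on $|z|\le\rho/2$. Cauchy's estimate and the first bound finish the proof of (12).

Say that a quantity has *weight* $w$ if we can write down, without making calls, a linear combination of $O(\Lambda)$ values of $f$ with these properties:

- the points satisfy (11);
- the absolute values of the coefficients sum to $O(\Lambda^7w)$;
- on $\Omega$, the combination is within $O(\Lambda^7w2^{-\Lambda})$ of the quantity.

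Let $y$ be typical and let $u,u'$ have known sizes $\sigma,\sigma'$. Let $\varphi$ be as in (9), with $\rho=1/(\sigma\Lambda)$ and $\mathcal J=[-\rho/4,\rho/4]$.

(i) *If $y\pm u$ are typical, then $\varphi(1)-\varphi(-1)$ has weight $\sigma$, and $\varphi(1)+\varphi(-1)-2\varphi(0)$ has weight $\sigma^2$.* These equal $\int_{-1}^1\varphi'$ and $\int_{-1}^1(1-|z|)\varphi''$. If $\rho\ge4$, integrate (12). Otherwise $\sigma>1/(4\Lambda)$, and the differences can be used as they stand.

(ii) *If $\rho\ge4$, then $\varphi(1)-\varphi(0)-\varphi'(0)$ has weight $\sigma^2$.* It equals $\int_0^1(1-z)\varphi''$, so (12) applies.

(iii) *$\nabla^2f_t(y)[u,u']$ has weight $\sigma\sigma'$.* Apply (12) at $z=0$ in the directions $u/\sigma\pm u'/\sigma'$, which have size $2$, and polarize.

(iv) *For $0\le t<t+s\le T$, the difference $f_{t+s}(y)-f_t(y)$ has weight $s$.* As in (9), the map $z\mapsto f_{t+z}(y)$ is holomorphic and bounded by $3$ on $|z|\le\rho:=\min\{T,1/2\}$. If $s\le\rho/4$, integrate (12) over $[0,s]$ with $\mathcal J=[-\rho/4,\rho/4]\cap[-t,T-t]$. Otherwise use the difference as it stands.

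**Step 3: Decomposing $\Psi$.** Fix $v\in\mathcal V$. Put $\bar y_i=y_i+Z_i/h=\bar W_{\{i\}}+v_i$, and let $\bar y_I$ be its average over a block. All these points are typical. With $M_I=f_{t_I}(\bar y_I)$, define
$$D_I=\tfrac12(M_{I^+}-M_{I^-}),\qquad D'_I=\tfrac12(M_{I^+}+M_{I^-})-M_I,$$
$$R_i=M_{\{i\}}-f_{t_i}(y_i)-\nabla f_{t_i}(y_i)Z_i/h.$$

We have $\bar y_{I^\pm}=\bar y_I\pm u$, where $u$ has size $\sqrt{\tau_I}/2+\tau_I/4\lesssim\sqrt{\tau_I}$. Also $t_{I^-}=t_I$ and $t_{I^+}=t_I+\tau_I/2$. Step 2 now gives the following weights.

- By (i) and (iv), $D_I$ has weight $\sqrt{\tau_I}$ and $D_I'$ has weight $\tau_I$.
- By (ii), $R_i$ has weight $h$, since $Z_i/h$ has size $\sqrt h$.
- By (iii), each second derivative of level $\ell$ in (3) has weight $h^2(2^\ell/d_\ell)^{1/2}$.

Let $I_0$ be the largest block. Iterating $M_{I^\pm}=M_I+D_I'\pm D_I$ shows that the first sum in (3) equals
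$$t_jM_{I_0}+\sum_{|I|\ge2}\big(\alpha_{Ij}D_I'+\beta_{Ij}D_I\big)-h\sum_{i<j}R_i,\tag{13}$$
where $\alpha_{Ij}=h|I\cap[0,j)|$ and $\beta_{Ij}=h|I^+\cap[0,j)|-h|I^-\cap[0,j)|$. Both coefficients are bounded by $\tau_I$ in absolute value. For fixed $j$, at most one block per level has $\beta_{Ij}\ne0$.

Assign $D_I$ and $D_I'$ to scale $\tau_I$. Assign $M_{I_0}$, which has weight $1$, to scale $T$. Assign the $R_i$ and the second derivatives to scale $h$. Scale $\tau$ then has $O(1/\tau)$ terms.

Let $\omega_\tau$ be the sum, over these terms, of (coefficient in $\Psi_j$ times weight)$^2$. For $\tau>h$,
$$\omega_\tau\lesssim\tau^{-1}\tau^4+\tau^3\lesssim\tau^3,$$
while
$$\omega_h\le nh^4+\sum_{\ell\le J:\,d_\ell>0}d_\ell\,n2^{-\ell}\,\frac{h^42^\ell}{d_\ell}\lesssim\Lambda h^3.$$

**Step 4: Noise and compute.** Define $\hat\Psi(v)$ by replacing each term by its combination from Step 2, and then each value of $f$ by an independent copy of (4). The same estimates serve for all $j$.

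Assumption 1 gives $|f^k-f^{k-1}|\le3\cdot2^{-k}\chi$. Hence (4) has bias at most $n^{-2}\chi$ and variance at most
$$9\chi^2\sum_k(p_k^{-1}-1)4^{-k}\lesssim\Lambda\chi^2n^{-4}\tau^{-3}.$$

Write $\mathbb E_B$ for the expectation over the Bernoulli variables alone. The corresponding variance of $\hat\Psi_j(v)$ is
$$\lesssim\Lambda^{15}\Gamma n^{-4}\sum_\tau\omega_\tau\tau^{-3}\lesssim\Lambda^{16}\Gamma n^{-4}.$$
On $\Omega$, Cauchy-Schwarz at each scale bounds its bias by a constant times
$$\Lambda^7\big(\sqrt\Gamma n^{-2}+2^{-\Lambda}\big)\sum_\tau(\omega_\tau/\tau)^{1/2}\lesssim\Lambda^8\sqrt\Gamma n^{-2}.$$
So on $\Omega$, for every $v\in\mathcal V$, adapted or not,
$$\mathbb E_B|\hat\Psi_j(v)-\Psi_j(v)|^2\lesssim\Lambda^{16}\Gamma n^{-4}.\tag{14}$$

Let $\bar\gamma=\min\{\gamma,2\}$. From $\min\{1,x\}\le x^{\bar\gamma/2}$ and $2^k\le n^2$, we get $p_k2^{\gamma k}\le n^{2\gamma}\tau^{3\bar\gamma/2}$. Whether or not $\Omega$ holds, one evaluation of $\hat\Psi$ thus has expected cost
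$$\lesssim\Lambda^2n^{2\gamma}\sum_\tau\tau^{\frac{3\bar\gamma}{2}-1}\lesssim\Lambda^3n^{\max\{2\gamma,\,1+\gamma/2\}}.\tag{15}$$
All of its calls can be made at once.

**Step 5: Picard iteration.** We use the Hilbert norm $\|v\|_*^2=h\sum_je^{-8t_j}|v_j|^2$. Work on $\Omega$, take $v,v'\in\mathcal V$, and put $\Delta=v-v'$.

By (10), changing $v$ to $v'$ changes $\nabla f_{t_i}(y_i)Z_i$ by $O(\Lambda^2h^{3/2}|\Delta_i|)$. Since $d_\ell\le2^{\ell+1}$, it changes the sum over $e$ for a level-$\ell$ block by $O(\Lambda^3h^22^\ell|\Delta_{\min I}|)$. By Cauchy-Schwarz, the sum of $|\Delta_{\min I}|$ over level $\ell$ is $O(n2^{-\ell/2}\|\Delta\|_*)$. Summing over levels gives
$$|\Psi_j(v)-\Psi_j(v')|\le h\sum_{i<j}|\Delta_i|+C\Lambda^3\sqrt h\,\|\Delta\|_*.\tag{16}$$
Since $\sum_{k\ge1}he^{-4kh}\le1/4$, Young's convolution inequality yields $\|\Psi(v)-\Psi(v')\|_*\le\frac12\|\Delta\|_*$ for large $n$.

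Start from $v^{(0)}=0$. Let $v^{(p+1)}$ be the $\|\cdot\|_*$-projection of $\hat\Psi(v^{(p)})$ onto $\mathcal V$, using fresh Bernoulli variables each time. The projection is nonexpansive and fixes $V$. By (14) and Lemma 1, the errors $b_p=(\mathbb E\,1_\Omega\|v^{(p)}-V\|_*^2)^{1/2}$ satisfy
$$b_{p+1}\le\tfrac12b_p+C\Lambda^8n^{-2}.$$
As $b_0\lesssim1$, we obtain $b_{2J}\lesssim\Lambda^8n^{-2}$.

The output is $W_T$ plus the projection of $\hat\Psi_n(v^{(2J)})$ onto the ball of radius $T$. On $\Omega$, apply (14), (16) and Lemma 1 once more. Outside $\Omega$, the output is within $2T$ of $Y_T$. The total error is therefore $O(\Lambda^8n^{-2})$.

Take $n$ to be the smallest power of two above $C\epsilon^{-1/2}\log^4(1/\epsilon)$. There are $2J+1$ rounds, each with cost (15), which proves the theorem. $\square$

### B.3 Proof of Theorem 3

We need a lower bound on variances on the sphere.

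**Lemma 2.** *Let $\theta$ be uniform on the unit sphere of $\mathbb R^D$. There is a function $\psi$ with $1\le\psi(s)\le e^{s/(2D)}$ such that, for bounded measurable $\omega_t\in\mathbb R$ and $z_t\in\mathbb R^D$,*
$$\operatorname{Var}\int_0^T\omega_te^{\langle\theta,z_t\rangle}dt\ge\frac{\|H\|^2}{2D(D+2)},$$
*where $H$ is the traceless part of $M=\int_0^T\omega_t\psi(|z_t|^2)z_tz_t^\top dt$.*

*Proof.* We have $\mathbb Ee^{\langle\theta,z\rangle}=\phi(|z|^2)$, where
$$\phi(s)=\sum_{j\ge0}\frac{s^j}{2^jj!\,D(D+2)\cdots(D+2j-2)}.$$
Termwise comparison shows that $\psi=4D(D+2)\phi''$ satisfies the stated bounds. Applying $H:\nabla_z^2$ and using $\operatorname{tr}H=0$ gives
$$\mathbb E\big[\theta^\top H\theta\,e^{\langle\theta,z\rangle}\big]=\frac{\psi(|z|^2)\,z^\top Hz}{D(D+2)}.$$
So the integral has covariance $\|H\|^2/(D(D+2))$ with the centered variable $\theta^\top H\theta$. That variable has variance $2\|H\|^2/(D(D+2))$, and Cauchy-Schwarz concludes. $\square$

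Let $d=\kappa n$, where $\kappa$ is a large multiple of $4$ to be chosen last. Until then, constants do not depend on $\kappa$. Let $U$ be a Haar orthogonal matrix, independent of $W$ and of the solver's randomness. Let $\mu$ be uniform on its columns $u_1,\dots,u_d$. The drift does not depend on time:
$$f(y)=U\operatorname{softmax}(U^\top y)=\nabla g(y),\qquad g(y)=\log\Big(\frac1d\sum_ae^{\langle u_a,y\rangle}\Big).$$
Direct computation gives $\chi=\sqrt d\,|f|$, $\|\nabla f\|\le2|f|$ and $\operatorname{tr}\nabla f=1-|f|^2$.

**Lemma 3.** *There are $\kappa$ and $c_1>0$, depending only on $T$, with the following property. Consider a solver with exact access to $f$, and let $\mathcal E$ be the event that it makes at most $n$ evaluations. If $\mathbb P(\mathcal E)\ge1/2$, then $\mathbb E|\hat Y-Y_T|^2\ge c_1n^{-4}$. The probability and the expectation both include $U$.*

*Proof.* **Step 1: What the solver knows.** Run the solver until it stops or asks for evaluation number $n+1$. If it stops, reveal $U^\top(\hat Y-W_T)$. Then run the Euler scheme
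$$\hat y_0=0,\qquad\hat y_{i+1}=\hat y_i+hf(\hat y_i)+W_{t_{i+1}}-W_{t_i},\qquad h=T/n.$$

Two matrix-vector products with $U^\top$ and $U$ determine both $f(y)$ and $g(y)$. The product $U\mathbf 1$ determines $\Sigma$. The whole procedure therefore uses at most $4n+2\le r:=6n$ adaptively chosen products.

We use the standard conditioning property of Haar matrices (see, for example, [18]). At each stage, $U$ is known on a known subspace $F$. Conditionally, its restriction to $F^\perp$ is a uniform isometry onto $(UF)^\perp$. This follows by induction, since a new product reveals only the image of one known vector under that isometry or its inverse. In particular, each product raises $\dim F$ by at most one.

Reveal further products until $\dim F=r$, and put $E=UF$. Let $\mathcal H$ be the $\sigma$-field generated by all the products, $W$ and the solver's randomness. Then $\mathcal E\in\mathcal H$, and given $\mathcal H$,
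$$u_a=\bar u_a+s_a\theta_a.$$
Here $\bar u_a=\mathbb E[u_a\mid\mathcal H]\in E$, the number $s_a\in[0,1]$ is known, and $\theta_a$ is uniform on the unit sphere of $E^\perp$. Moreover $\sum_a(1-s_a^2)=r$.

**Step 2: Removing the feedback.** The coordinate $\Phi_a(t)=\langle u_a,Y_t-W_t\rangle\ge0$ solves
$$\Phi_a'=d^{-1}e^{\langle u_a,W_t\rangle+\Phi_a-g(Y_t)}.$$
Hence
$$X_a:=d\big(1-e^{-\Phi_a(T)}\big)=\int_0^Te^{\langle u_a,W_t\rangle-g(Y_t)}dt.$$
Define $\hat X_a$ by replacing $\Phi_a(T)$ with the positive part of $\langle u_a,\hat Y-W_T\rangle$. Then $1_{\mathcal E}\hat X_a$ is $\mathcal H$-measurable, and
$$|\hat Y-Y_T|^2\ge d^{-2}\sum_a(\hat X_a-X_a)^2.\tag{17}$$

We now approximate $g(Y_t)$ by an $\mathcal H$-measurable process. Let $\xi_t=\sup_{|v|\le T}|f(W_t+v)|$. By Jensen's inequality,
$$\xi_t\le\frac{e^{2T}}{\sqrt d}\Big(\frac1d\sum_ae^{2\langle u_a,W_t\rangle}\Big)^{1/2}\Big(\frac1d\sum_ae^{-\langle u_a,W_t\rangle}\Big),$$
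so $\|\xi_t\|_{L^{12}}\lesssim d^{-1/2}$.

The local errors of the Euler scheme are the martingale differences $\int_{t_i}^{t_{i+1}}(t_{i+1}-s)\Sigma_s\,dW_s$. The Burkholder-Davis-Gundy (BDG) inequality, whose constants are dimension-free, and Grönwall's lemma give $\|Y_{t_i}-\hat y_i\|_{L^8}\lesssim h$.

Both points lie in the ball of radius $T$ around $W_{t_i}$, on which $g$ and $f$ are $2\xi_{t_i}$-Lipschitz. Also $\|\Sigma_s\|\le2\xi_s$. By Hölder's inequality, (5) and BDG, for $s\in[t_i,t_{i+1}]$,
$$\|g(Y_{t_i})-g(\hat y_i)\|_{L^4}\lesssim hd^{-1/2},\qquad\|m_s-f(\hat y_i)\|_{L^4}\lesssim(h/d)^{1/2}.$$

Itô's formula gives $g(Y_t)=\mathcal M_t+\frac12\int_0^t(1+|m_s|^2)\,ds$, with $\mathcal M_t=\int_0^t\langle m_s,dW_s\rangle$. For $t\in[t_i,t_{i+1})$, put
$$\tilde g_t=g(\hat y_i)+\langle f(\hat y_i),W_t-W_{t_i}\rangle+\tfrac12(t-t_i).$$
The preceding bounds and BDG give $\|g(Y_t)-\tilde g_t\|_{L^4}\lesssim hd^{-1/2}$.

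Let $\hat g_t$ be the projection of $\tilde g_t$ onto $[-1,T+1]$. The distance from $g(Y_t)$ to this interval is at most $|\mathcal M_t|^3$, whose $L^4$ norm is $\lesssim d^{-3/2}\lesssim hd^{-1/2}$. So $\hat g_t$ satisfies the same error bound as $\tilde g_t$.

The variables $e^{\langle u_a,W_t\rangle}$ and $e^{-g(Y_t)}\le e^{-\mathcal M_t}$ are bounded in $L^8$. Hölder's inequality therefore yields
$$\|X_a-\tilde X_a\|_{L^2}\le C_2\kappa^{-1/2}n^{-3/2},\qquad\text{where }\tilde X_a=\int_0^Te^{\langle u_a,W_t\rangle-\hat g_t}dt.\tag{18}$$

**Step 3: The remaining variance.** Let $G=\int_0^TW_tW_t^\top dt$, and order eigenvalues decreasingly. The Karhunen-Loève expansion gives $G=\sum_j\nu_j\eta_j\eta_j^\top$, with independent standard Gaussian vectors $\eta_j$ and $\nu_j=T^2/(\pi(j-\frac12))^2$.

The least singular value of a $d\times2r$ standard Gaussian matrix is at least $\sqrt d-\sqrt{2r}-s$ with probability at least $1-e^{-s^2/2}$ [19]. For $d\ge32r$, it follows that $\lambda_{2r}(G)\ge\nu_{2r}d/4$ with probability at least $1-e^{-d/32}$. By Weyl's inequality,
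$$\lambda_{d/2}(G)\le\frac4d\sum_{j>d/4}\nu_j|\eta_j|^2,$$
and the right side has mean $O(1/d)$. Finally, $\mathbb E\sup_t|W_t|^2\lesssim d$, and the conditional Jensen inequality gives $\mathbb E\sup_t|\langle\bar u_a,W_t\rangle|\lesssim1$.

Let $\mathcal E_a\in\mathcal H$ be the event on which
$$s_a^2\ge\tfrac12,\qquad\sup_t|\langle\bar u_a,W_t\rangle|\le C_1,\qquad\sup_t|W_t|^2\le C_1d,$$
$$\lambda_{2r}(G)\ge\frac d{C_1r^2},\qquad\lambda_{d/2}(G)\le\frac{C_1}d.$$
The first condition fails for at most $2r$ indices $a$. We can thus fix $C_1$ so that, for all large $\kappa$, each of the five conditions fails with probability at most $1/20$ on average over $a$. Then $\frac1d\sum_a\mathbb P(\mathcal E\cap\mathcal E_a)\ge1/4$.

Given $\mathcal H$, apply Lemma 2 to $\tilde X_a$ in the space $E^\perp$, with
$$D=d-r,\qquad\omega_t=e^{\langle\bar u_a,W_t\rangle-\hat g_t},\qquad z_t=s_aP_{E^\perp}W_t.$$
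On $\mathcal E_a$ we have $cG'\preceq M\preceq CG'$, where $G'$ is the compression of $G$ to $E^\perp$. By interlacing,
$$\lambda_r(M)\ge c\lambda_{2r}(G)\gtrsim d/r^2,\qquad\lambda_{D+1-r}(M)\le C\lambda_{d/2}(G)\lesssim1/d.$$
For large $\kappa$, the $r$ largest eigenvalues of $M$ thus exceed the $r$ smallest by at least a constant times $d/r^2$. Pairing them gives $\|H\|^2\gtrsim d^2r^{-3}$, so $\operatorname{Var}(\tilde X_a\mid\mathcal H)\gtrsim n^{-3}$ on $\mathcal E_a$.

Since $1_{\mathcal E}\hat X_a$ is $\mathcal H$-measurable, we conclude that
$$\frac1d\sum_a\mathbb E\big[1_{\mathcal E}(\hat X_a-\tilde X_a)^2\big]\ge c_2^2n^{-3},$$
with $c_2>0$ independent of $\kappa$. Now fix $\kappa$ so large that also $C_2\kappa^{-1/2}\le c_2/2$. By (18), the triangle inequality and (17),
$$\mathbb E|\hat Y-Y_T|^2\ge\frac{c_2^2}{4dn^3}=\frac{c_2^2}{4\kappa}\,n^{-4}.\qquad\square$$

*Proof of Theorem 3.* Part (b) follows from Lemma 3 by fixing a suitable $U$. If $d>\kappa n$, place the data in the first $\kappa n$ coordinates. The other coordinates of $W$ then act as independent randomness.

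For (a), let $n$ be the largest integer with $c_1n^{-4}>\epsilon^2$, and use the distribution above. Set $f^k=0$ if $2^{-k}\ge d^{-1/2}$, and $f^k=f$ otherwise. Assumption 1 holds because $|f|=\chi/\sqrt d$. Calls of the first kind carry no information. By Lemma 3, the solver must make more than $n$ calls of the second kind with probability at least $1/2$. Each costs at least $d^{\gamma/2}$, so for some $U$ the compute is at least
$$\tfrac12nd^{\gamma/2}\gtrsim\epsilon^{-(2+\gamma)/4}.$$
Taking instead $f^k=f$ for all $k$ gives the bound $c\epsilon^{-1/2}$ under the uniform scaling law.

It remains to prove the bound $c\epsilon^{-\gamma}$ under the uniform law, which completes both (a) and (c). Take $\mu=\delta_{\pm b}$ with $|b|=2\epsilon/T$. In both cases $\Sigma=0$, and $Y_T=W_T\pm Tb$. Set $f^k=0$ if $2^{-k}\ge|b|$, and $f^k=\pm b$ otherwise.

Run the solver on both instances with the same noise and randomness. The runs agree until the first call with $2^{-k}<|b|$. If no such call occurs, the two squared errors sum to at least $2T^2|b|^2=8\epsilon^2$. Their expected sum is at most $2\epsilon^2$, so such a call occurs with probability at least $3/4$. The compute is therefore at least $\frac34|b|^{-\gamma}\gtrsim\epsilon^{-\gamma}$. $\square$
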